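\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\JX}{\mathcal J_{\mathcal X}}
\newcommand{\Jm}{\mathcal J_{\mathcal X,m}}
\newcommand{\Lm}{\mathcal L_{\mathcal X,m}}
\newcommand{\Lh}{\widehat{\mathcal L}}
\newcommand{\Gm}{\mathcal G_m}
\newcommand{\Pp}{\Pi^{\perp}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Linear error bounds for collective nonlinear dimension reduction with quadratic surrogates}
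\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pasco and Nouy bounded the collective Poincar\'e loss of $m$ polynomial features of degree $\ell+1$ by the power $1/(1+2\ell m)$ of a quadratic surrogate. We extend their bound to all log-concave inputs with a dimension-free constant, and prove that its exponent is optimal. We also observe that a minimizer of the surrogate can have a large loss. We then extract the features from the surrogate in two other ways, and obtain the exponent one as soon as a single competing feature map is regular. The first way is a convex relaxation. It applies to every input law and every dictionary, its size does not depend on $m$, and it reaches the exponent one with $m+2$ features. The second applies to polynomials and needs only $m$ features. It rests on a spectral gap: the surrogate has fewer than $\binom{m+\ell+1}{m}$ small eigenvalues, in any dimension. This also leads to a quadratic surrogate that satisfies a converse inequality and does not require tensorized samples.
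\end{abstract}

\section{Introduction}

A simulator with many inputs is hard to replace by a cheap approximation unless these inputs can first be compressed. In the collective form of this problem, one is given independent random variables $\X\in\R^d$ and $Y$, and a family of $\mathcal C^1$ functions $u_y$. One seeks an approximation $u_Y(\X)\approx f(g(\X),Y)$ in which the feature map $g$ has $m\le d$ components and does not depend on $Y$.

For linear $g$, the active subspace method \cite{CDW,ZCPM} finds $g$ by an eigenvalue problem and certifies it by a Poincar\'e inequality. For nonlinear $g$, Poincar\'e inequalities on level sets \cite{BMPZ} lead to the non-convex loss
\[
\JX(g):=\E\|\Pp_{\nabla g(\X)}\nabla u_Y(\X)\|^2 .
\]
Here the columns of $\nabla g$ are the gradients of the features, $\Pi_A$ is the orthogonal projector onto the span of $A$, and $\Pp_A=I-\Pi_A$.

Quadratic surrogates for this loss were introduced by Nouy and Pasco \cite{NP} for a single function, and by Pasco and Nouy \cite{PN} for a family. Let $M(\x)=\E_Y[\nabla u_Y(\x)\nabla u_Y(\x)^T]$, with eigenvalues $\lambda_1(\x)\ge\dots\ge\lambda_d(\x)$, and let $V_m(\x)$ be a dominant eigenspace of dimension $m$. The truncated loss and the surrogate of \cite{PN} are
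\[
\Jm(g):=\E\|\Pp_{\nabla g}\Pi_{V_m}\nabla u_Y\|^2,\qquad
\Lm(g):=\E\big[\lambda_1\|\Pp_{V_m}\nabla g\|_F^2\big].
\]
One has $0\le\JX(g)-\varepsilon_m\le\Jm(g)$ with $\varepsilon_m=\sum_{i>m}\E\lambda_i$. The surrogate is minimized over
\begin{equation}\label{eq:G}
\Gm:=\{G^T\Phi:\ G\in\R^{K\times m},\ G^TRG=I_m\},\qquad R:=\E[\nabla\Phi^T\nabla\Phi],
\end{equation}
where $\Phi$ is a dictionary of $K$ functions.

The main theorem of \cite{PN} is its Proposition 2.14. It assumes that $m\ge2$, that $\|\nabla u_Y(\X)\|\le1$, that the features are polynomials of degree at most $\ell+1$, and that the law of $\X$ is $s$-concave with $s>0$, hence log-concave and compactly supported. It states that for $g\in\Gm$ and $p\ge1$,
\begin{equation}\label{eq:PN}
\Jm(g)\le\gamma_0\Big(\frac{\Lm(g)}{\nu_{\Gm,p}}\Big)^{\frac1{1+2\ell m}},\qquad
\nu_{\Gm,p}:=\inf_{h\in\Gm}\E\big[\det(\nabla h^T\nabla h)^p\big]^{1/p},
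\end{equation}
with an explicit $\gamma_0\ge2^9d$. Its authors point out three limitations. The exponent decays with $\ell$ and $m$, and they expect it to be sharp. They have no converse inequality. Finally, the surrogate needs several draws of $Y$ for each draw of $\X$, which they regard as the main limitation.

\subsection{Contributions and outline}

We measure the regularity of one feature map by
\[
\nu(g):=\E\det(\nabla g^T\nabla g),\qquad \kappa(g):=\E\big[\sigma_m(\nabla g)^{-4}\big]^{1/2},
\]
where $\sigma_m$ is the $m$-th largest singular value. As a starting point, we prove \eqref{eq:PN} for every log-concave law, with $\nu(g)$ in place of $\nu_{\Gm,p}$ and $c\ell m^2$ in place of $\gamma_0$, where $c$ is absolute. We prove that the exponent is optimal. We also note that $\nu_{\Gm,p}=0$ for the full polynomial dictionary, and that a minimizer of $\Lm$ can really fail. A stronger guarantee therefore has to come from a different way of selecting the features.

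Our first main result, Theorem \ref{thm:convex}, selects them by a convex problem over $K\times K$ matrices followed by a Gaussian draw. For polynomials of log-concave inputs it gives $m$ features with
\[
\E\,\Jm(\hat g)\le c\,\ell m^2\inf_{g\in\Gm}\Big(\frac{\Lm(g)}{\nu(g)}\Big)^{\frac1{1+2\ell m}},
\]
so that the best map of the class replaces the most degenerate one. For \emph{any} law and \emph{any} dictionary it gives $m+2$ features with
\[
\E\,\Jm(\hat g)\le2\inf_{g\in\Gm}\ \inf_{\alpha>0}\Big\{\frac{m+1}{\alpha}\Lm(g)+\PP\big[\sigma_m(\nabla g)^2<\alpha\big]\Big\}.
\]
Both bounds hold up to the optimization tolerance. The second is linear in $\Lm(g)$ for any $g$ with $\sigma_m(\nabla g)$ bounded below. The linear bound of \cite[Proposition 2.11]{PN} requires this of every map in the class. A variant gives a linear bound under assumptions on the profile $f$ alone.

Our second main result, Theorem \ref{thm:iid}, concerns polynomials of log-concave inputs and assumes $\E\lambda_m>0$. From finitely many independent copies of $(\X,Y)$ we build a quadratic surrogate $\Lh$. Let $\mathcal P$ be the projector onto its first $\binom{m+\ell+1}{m}-1$ eigenfunctions. With a prescribed probability, every $g\in\Gm$ satisfies
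\begin{gather*}
\E\|\nabla(g-\mathcal Pg)\|_F^2\lesssim\Lh(g)\lesssim\JX(g),\\
\JX(\mathcal Pg)\lesssim\min\Big\{\kappa(g)\JX(g),\ \big(\JX(g)/\nu(g)\big)^{\frac1{2\ell m}}\Big\}.
\end{gather*}
If $d\ge m+4$ and the dictionary contains the linear functions, then $\kappa(g)<\infty$ for almost every $g$. The main step is the spectral gap of Theorem \ref{thm:gap}, which also applies to $\Lm$.

Several ingredients come from earlier work. Splitting the loss according to the size of $\sigma_m$ is the method of \cite{NP,PN}. Optimizing over a covariance of features is standard in multi-task learning \cite{AEP}, and Gaussian rounding is standard in semidefinite programming \cite{LSTZ}. The gain from two additional Gaussian vectors is the oversampling effect of Halko, Martinsson and Tropp \cite{HMT}. The results closest to the spectral gap relate the Jacobian of a polynomial map to algebraic independence or to covariance matrices. They are due to Nourdin, Nualart and Poly \cite{NNP}, Kosov and Zhukova \cite{KZ} and, for pairs of polynomials, Kosov \cite{Ko}. Our Proposition \ref{prop:rank} instead assumes only that sufficiently many polynomials are orthonormal.

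Section \ref{sec:upper} treats inequality \eqref{eq:PN} itself, and Section \ref{sec:convex} the convex relaxation. Section \ref{sec:gap} proves the spectral gap, which Section \ref{sec:iid} applies to independent samples. Section \ref{sec:end} states what remains open.

\section{The surrogate as an upper bound}\label{sec:upper}

After fixing notation, we prove a deviation inequality for a ratio of polynomials. We use it to sharpen \eqref{eq:PN}, and then give two obstructions to further progress.

\subsection{Setting}

Throughout, $\|\nabla u_Y(\X)\|\le1$ almost surely, $V_m$ is chosen measurably, and $\Phi$ is $\mathcal C^1$ with $R$ finite and positive definite. We write $\ba:=\Pi_{V_m}\nabla u_Y(\X)$, so that
\[
\|\ba\|\le1,\qquad \E_Y[\ba\ba^T]\preceq\lambda_1\Pi_{V_m},\qquad \E_Y\|\ba\|^2\le m\lambda_1 .
\]
The losses are defined for any number of features. Since $\JX(g)=\E\Tr(\Pp_{\nabla g}M)$, the inequality $\JX\le\Jm+\varepsilon_m$ holds in that generality. The letter $c$ denotes absolute constants, and $C$ denotes constants that depend only on $\ell$ and $m$. Both may change from line to line. A bound in which $\nu(g)=0$ or $\kappa(g)=\infty$ is read as $+\infty$.

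For two subspaces $V,W$ of dimension $m$,
\begin{equation}\label{eq:sym}
\|\Pp_V\Pi_W\|_F^2=m-\Tr(\Pi_V\Pi_W)=\|\Pp_W\Pi_V\|_F^2 .
\end{equation}
As in \cite[Lemma 2.7]{PN}, it follows that $\E_Y\|\Pp_{\nabla g}\ba\|^2\le\lambda_1\sigma_m(\nabla g)^{-2}\|\Pp_{V_m}\nabla g\|_F^2$ for a map $g$ with $m$ components, wherever $\nabla g$ has full rank. Hence, for $\alpha>0$,
\begin{equation}\label{eq:split}
\E\big[\|\Pp_{\nabla g}\ba\|^2\,\mathbf 1_{\sigma_m(\nabla g)^2\ge\alpha}\big]\le\frac{\Lm(g)}\alpha,
\qquad \Jm(g)\le\frac{\Lm(g)}\alpha+\psi_g(\alpha),
\end{equation}
where $\psi_g(\alpha):=\E\min\{1,\alpha\,\sigma_m(\nabla g)^{-2}\}$.

We say that $g\in\Gm$ \emph{represents $u$ with constants $(\Lambda,\eta)$} if
\begin{equation}\label{eq:rep}
\E\|\nabla u_Y(\X)-\nabla g(\X)Z\|^2\le\eta\quad\text{for some }Z=Z(\X,Y)\text{ with }\|Z\|\le\Lambda .
\end{equation}
This holds when $u_y=f(g,y)+r_y$ with $\|\nabla_zf\|\le\Lambda$ and $\E\|\nabla r_Y\|^2\le\eta$. It implies $\varepsilon_m\le\JX(g)\le\eta$, and it does not restrict $\sigma_m(\nabla g)$.

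The next assumption is used only where stated.

\begin{assumption}\label{ass}
The vector $\X$ has a log-concave density, and the features are polynomials of degree at most $\ell+1$, with $\ell\ge1$.
\end{assumption}

\subsection{Deviation inequalities}

Let $\X$ have a log-concave density, and let $p\not\equiv0$ be a nonnegative polynomial of degree at most $r$. Carbery and Wright \cite[Theorems 7 and 8]{CW} proved that
\begin{align}
\PP[p\le\varepsilon\,\E p]&\le cr\varepsilon^{1/r} &&(\varepsilon>0),\label{eq:small}\\
\E[p^t]^{1/t}&\le(ct)^r\,\E p &&(t\ge1).\label{eq:mom}
\end{align}

We also need the localization theorem of Fradelizi and Gu\'edon \cite{FG}, in the following form. Let $\phi$ be continuous and let $A$ be closed. Among the log-concave probability measures $\mu$ on a compact convex set with $\int\phi\,d\mu\ge0$, the supremum of $\mu(A)$ is attained at a Dirac mass or at a measure supported by a segment.

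Finally, the Remez inequality states that $\sup_J|p|\le(4|J|/|I|)^r\sup_I|p|$ for a univariate polynomial $p$ of degree at most $r$, an interval $J$ and a measurable set $I\subset J$.

\begin{lemma}\label{lem:ratio}
Let $\X$ have a log-concave density. Let $p\not\equiv0$ and $q$ be nonnegative polynomials of degree at most $r$, with $r\ge2$. Then
\[
\E\min\{1,q/p\}\le cr\,(\E q/\E p)^{1/r}.
\]
\end{lemma}

\begin{proof}
It suffices to show that $\PP[p\le\alpha q]\le cr\alpha^{1/r}$ when $\E p=3$, $\E q=1$ and $0<\alpha<1$. Indeed, scaling then gives $\PP[q\ge sp]\le cr(\E q/(s\E p))^{1/r}$ in general, and we integrate over $s\in(0,1)$.

We condition $\X$ on an arbitrarily large ball and localize with $\phi=p-q-1$ and $A=\{p\le\alpha q\}$. An admissible Dirac mass does not charge $A$. We may therefore assume that $p\not\equiv0$ and $q$ are univariate, that $\E q\le\E p$, and that the underlying log-concave law has mean $0$ and variance $1$. The density of such a law is at most $ce^{-|t|/c}$.

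Write $\|p\|_\infty$ for the maximum of $p$ on $[-1,1]$. By the Remez inequality, $p\le(4j)^r\|p\|_\infty$ on $[-j,j]$ for $j\ge1$, and likewise for $q$. Thus $\E p\le(cr)^r\|p\|_\infty$. The set $\{q\le2\E q\}\cap[-2,2]$ has probability at least $1/4$, hence length at least $1/c$. The Remez inequality then gives
\[
\|q\|_\infty\le c^r\E q\le(cr)^r\|p\|_\infty .
\]
On $I_j:=A\cap[-j,j]$ we therefore have $p\le\alpha(crj)^r\|p\|_\infty$. A last use of the Remez inequality gives $|I_j|\le crj^2\alpha^{1/r}$. Hence $\PP[A]\le c\sum_{j\ge1}e^{-j/c}|I_j|\le cr\alpha^{1/r}$.
\end{proof}

\subsection{A dimension-free bound and its limits}

\begin{proposition}\label{prop:upper}
Under Assumption \ref{ass}, let $g$ have $m$ components and $\E\|\nabla g\|_F^2\le m$. Then
\[
\psi_g(\alpha)\le c\ell m^2\Big(\frac\alpha{\nu(g)}\Big)^{\frac1{2\ell m}},\qquad
\Jm(g)\le c\ell m^2\Big(\frac{\Lm(g)}{\nu(g)}\Big)^{\frac1{1+2\ell m}} .
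\]
\end{proposition}

\begin{proof}
The inequality of arithmetic and geometric means, applied to $\sigma_1^2,\dots,\sigma_{m-1}^2$, gives
\begin{equation}\label{eq:amgm}
\sigma_m(\nabla g)^{-2}\le\frac{q_g}{\det(\nabla g^T\nabla g)},\qquad q_g:=3\big(\|\nabla g\|_F^2/m\big)^{m-1}.
\end{equation}
Let $r=2\ell m$. By \eqref{eq:mom}, $(\E q_g)^{1/r}\le cm$, so Lemma \ref{lem:ratio} gives the first bound. For the second, apply \eqref{eq:split} with
\begin{equation}\label{eq:alpha}
\alpha=\nu(g)\big(\Lm(g)/\nu(g)\big)^{r/(r+1)},
\end{equation}
or let $\alpha\to0$ if $\Lm(g)=0$.
\end{proof}

The exponent cannot be increased, even if the constant may depend on $g$ and on the law. The map below has a Jacobian determinant that vanishes to the largest possible order, as in \cite[Example 1.6]{KZ}. Here the vanishing must moreover be carried by a single singular value.

\begin{proposition}\label{prop:sharp}
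Let $\ell\ge1$, let $2\le m<d$, and let $\X$ be uniform on $(-1,1)^d$. There is a polynomial map $g$ of degree $\ell+1$, with $\E[\nabla g^T\nabla g]=I_m$ and $\nu(g)>0$, with the following property. For every $\delta\in(0,1)$, some family $u_y$ with $\|\nabla u_y\|\le1$ satisfies
\[
\Jm(g)\ge\delta/C,\qquad\Lm(g)\le C\delta^{1+2\ell m}.
\]
\end{proposition}

\begin{proof}
Orthonormalizing a fixed map preserves $\Jm$ and changes $\Lm$ by a bounded factor, so we ignore the normalization. Let
\[
g_i=x_i+\tfrac1{4\ell}x_1^\ell x_{i+1}\quad(i<m),\qquad g_m=x_1^{\ell+1}.
\]
The Jacobian determinant of $g$ in $x_1,\dots,x_m$ is a nonzero multiple of $x_1^{\ell m}$. The Jacobian matrix of $g_1,\dots,g_{m-1}$ in $x_1,\dots,x_{m-1}$ differs from the identity by a matrix whose absolute row sums are at most $1/2$. Its determinant is thus bounded away from zero. Consequently $\nabla g_m$ is at distance at most $C|x_1|^{\ell m}$ from the span of $\nabla g_1,\dots,\nabla g_{m-1}$. Moreover, these $m-1$ vectors and $e_m$ span $E:=\operatorname{span}\{e_1,\dots,e_m\}$.

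Fix a smooth function $\varphi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $Y$ be uniform on $\{1,\dots,m\}$, and let
\[
u_y=b\,g_y\quad(y<m),\qquad u_m=b\big(x_m+\delta\varphi(x_1/\delta)\sin(x_{m+1}/\delta)\big).
\]
The constant $b>0$ can be chosen independently of $\delta$ so that $\|\nabla u_y\|\le1$.

Since $M$ has rank at most $m$, the space $V_m$ contains every $\nabla u_y$. Hence $\|\Pp_{V_m}\nabla g\|_F\le C|x_1|^{\ell m}$ everywhere. This norm is zero for $|x_1|\ge\delta$, where $V_m=E$. The bound on $\Lm(g)$ follows. Finally, $e_{m+1}$ is orthogonal to the columns of $\nabla g$, so $\Jm(g)\ge\frac1m\E(\partial_{m+1}u_m)^2\ge\delta/C$.
\end{proof}

\begin{example}[A minimizer of the surrogate can fail]\label{ex:fail}
Let $m\ge2$, and let $\Phi$ span all polynomials of degree at most $\ell+1$ modulo constants. Take $u_y=x_y$ with $Y$ uniform on $\{1,\dots,m\}$. Orthonormalizing $(x_1,\dots,x_{m-1},x_1^2)$ gives a map $g\in\Gm$ with $\det(\nabla g^T\nabla g)\equiv0$. Thus $\nu_{\Gm,p}=0$. Moreover $\Lm(g)=0$ and $\JX(g)=1/m$, whereas the minimum of $\JX$ over $\Gm$ is zero.
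\end{example}

\section{Convex relaxation of the surrogate}\label{sec:convex}

The failure in Example \ref{ex:fail} has a simple cause. The surrogate pushes the gradients of the features into $V_m$, but does not make them span $V_m$. The latter requirement has a convex formulation in the variable $\Sigma=GG^T$. We first study features drawn with covariance $\Sigma$, and then show that the rank constraint on $\Sigma$ can be dropped.

\subsection{Gaussian features}

The next lemma is a variant of the range finder estimates of \cite{HMT} that treats each direction separately.

\begin{lemma}\label{lem:round}
Let $S\succeq0$ have eigenvalues $s_1\ge\dots\ge s_d$, and let $t=\sum_{j>m}s_j$. Let $\Xi_n\in\R^{d\times n}$ have independent $\mathcal N(0,S)$ columns. Then
\[
\E\,\Pp_{\Xi_m}\preceq tI+2(I+S)^{-1},\qquad S^{1/2}\,\E\big[\Pp_{\Xi_{m+2}}\big]S^{1/2}\preceq tI .
\]
\end{lemma}

\begin{proof}
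We may assume that $S$ is diagonal. The rows of $\Xi_n$ are then $\sqrt{s_j}\,\xi_j^T$, where the $\xi_j$ are independent standard Gaussian vectors in $\R^n$. Changing the sign of a row preserves the law of $\Xi_n$. Therefore $\E\,\Pp_{\Xi_n}$ is diagonal, with entries $\pi_i\in[0,1]$.

If $s_i\le t$, then $s_i\pi_i\le t$ and $\pi_i\le1\le t+(1+s_i)^{-1}$. It remains to treat the indices with $s_i>t$, for which $i\le m$.

Project $\xi_i$ onto the orthogonal complement of $\{\xi_j:j\le m,\ j\ne i\}$, and write the result as $\zeta v$ with $\|v\|=1$. Then $\zeta^2$ is chi-squared with $n-m+1$ degrees of freedom, and
\[
\Xi_nv=\sqrt{s_i}\,\zeta e_i+\sum_{j>m}\sqrt{s_j}\,(\xi_j^Tv)e_j .
\]
The squared distance from $e_i$ to the line spanned by $\Xi_nv$ is $T/(s_i\zeta^2+T)$, where $T=\sum_{j>m}s_j(\xi_j^Tv)^2$. Given $\xi_1,\dots,\xi_m$, the mean of $T$ is $t$. By Jensen's inequality,
\[
\pi_i\le\E\frac t{s_i\zeta^2+t}.
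\]
If $n=m+2$, then $\E\zeta^{-2}=1$, so $s_i\pi_i\le t$. If $n=m$, bounding the Gaussian density by $(2\pi)^{-1/2}$ gives $\pi_i\le(2t/s_i)^{1/2}$. For $s_i\ge1$ this is at most $2(t/(1+s_i))^{1/2}\le t+(1+s_i)^{-1}$. For $s_i<1$ we use $\pi_i\le1\le2(1+s_i)^{-1}$.
\end{proof}

\subsection{Minimizing the relaxed surrogates}

For a positive semidefinite $\Sigma\in\R^{K\times K}$, put $S=\nabla\Phi(\X)\Sigma\nabla\Phi(\X)^T$. For a bounded weight $w=w(\X,Y)\ge0$, define
\begin{align*}
\mathcal C(\Sigma)&:=\E\big[\|\ba\|^2\Tr(\Pp_{V_m}S)+2\,\ba^T(I+S)^{-1}\ba\big],\\
\mathcal C_w(\Sigma)&:=\E\big[w\Tr(\Pp_{V_m}S)+\min\{\|\ba-b\|^2:\ b\in\R^d,\ bb^T\preceq wS\}\big].
\end{align*}
In both functions, the first term at $\Sigma=GG^T$ is the quadratic surrogate, up to the choice of the weight. Let $g_{\Sigma,n}=\widehat G^T\Phi$, where $\widehat G$ has $n$ independent $\mathcal N(0,\Sigma)$ columns.

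\begin{theorem}\label{thm:convex}
For every law of $\X$ and every dictionary, the functions $\mathcal C$ and $\mathcal C_w$ are convex, and every $\Sigma\succeq0$ satisfies
\begin{equation}\label{eq:rounded}
\E\,\Jm(g_{\Sigma,m})\le\mathcal C(\Sigma),\qquad\E\,\Jm(g_{\Sigma,m+2})\le2\,\mathcal C_w(\Sigma).
\end{equation}
Moreover, the following bounds hold for every $g\in\Gm$.
\begin{enumerate}
\item[(i)] $\inf\mathcal C\le4\big((m+2)\kappa(g)\Lm(g)\big)^{1/2}$.
\item[(ii)] Under Assumption \ref{ass}, $\inf\mathcal C\le c\ell m^2\big(\Lm(g)/\nu(g)\big)^{1/(1+2\ell m)}$.
\item[(iii)] For $w=\|\ba\|^2$ and all $\alpha>0$,
\[
\inf\mathcal C_w\le\frac{m+1}\alpha\Lm(g)+\PP\big[\sigma_m(\nabla g)^2<\alpha\big].
\]
\item[(iv)] For $w=1$, if \eqref{eq:rep} holds and $\E_Y[ZZ^T]\succeq\beta I_m$ almost surely with $\beta>0$, then
\[
\inf\mathcal C_w\le4(1+\Lambda^2/\beta)\,\eta .
\]
\end{enumerate}
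\end{theorem}

\begin{proof}
The matrix $S$ is linear in $\Sigma$, and matrix inversion is convex on positive definite matrices. So $\mathcal C$ is convex. By the Schur complement, $bb^T\preceq wS$ is a linear matrix inequality in $(b,\Sigma)$. Minimizing over $b$ preserves convexity, so $\mathcal C_w$ is convex.

Fix $(\X,Y)$. The columns of $\nabla g_{\Sigma,n}$ are independent with law $\mathcal N(0,S)$. The number $t$ of Lemma \ref{lem:round} is at most $\Tr(\Pp_{V_m}S)$, because $V_m$ has dimension $m$. The first inequality of the lemma therefore gives the first inequality of \eqref{eq:rounded}. If $bb^T\preceq wS$, then $b=\sqrt w\,S^{1/2}v$ with $\|v\|\le1$. The second inequality of the lemma gives
\[
\E_{\widehat G}\|\Pp_{\nabla g_{\Sigma,m+2}}\ba\|^2\le2\|\ba-b\|^2+2wt,
\]
which proves the second inequality of \eqref{eq:rounded}.

Now let $g=G^T\Phi$ and $\Sigma=GG^T/\alpha$, so that $S=\nabla g\nabla g^T/\alpha$. Then
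\[
\E\big[\|\ba\|^2\Tr(\Pp_{V_m}S)\big]\le\frac m\alpha\Lm(g),\qquad
(I+S)^{-1}\preceq\Pp_{\nabla g}+\min\{1,\alpha\sigma_m(\nabla g)^{-2}\}I .
\]
Together with \eqref{eq:split}, this yields
\[
\mathcal C(\Sigma)\le\frac m\alpha\Lm(g)+2\Jm(g)+2\psi_g(\alpha)\le\frac{m+2}\alpha\Lm(g)+4\psi_g(\alpha).
\]
For (i), use $\psi_g(\alpha)\le\alpha\kappa(g)$ and optimize over $\alpha$. For (ii), use Proposition \ref{prop:upper} and the choice \eqref{eq:alpha}.

For (iii), keep the same $\Sigma$. Where $\sigma_m(\nabla g)^2\ge\alpha$, take $b=\Pi_{\nabla g}\ba$, which satisfies $bb^T\preceq\|\ba\|^2\Pi_{\nabla g}\preceq wS$. Elsewhere take $b=0$. The first inequality of \eqref{eq:split} then gives the claim.

For (iv), take $\Sigma=\Lambda^2GG^T$ and $b=\nabla g\,Z$, so that $bb^T\preceq S$. We have $\E\|\ba-b\|^2\le2\varepsilon_m+2\eta\le4\eta$. Since $\ba\in V_m$,
\[
\beta\,\E\|\Pp_{V_m}\nabla g\|_F^2\le\E\|\Pp_{V_m}b\|^2\le\E\|\ba-b\|^2\le4\eta .
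\]
Hence $\mathcal C_w(\Sigma)\le4\Lambda^2\eta/\beta+4\eta$.
\end{proof}

The convex problems involve none of $g$, $\alpha$, $\Lambda$, $\beta$ or $\eta$. In Example \ref{ex:fail}, part (i) applied to $(x_1,\dots,x_m)$ gives $\inf\mathcal C=0$, so the failure is removed. Part (iv) applies, for instance, to perturbations of $u_y=g_1+yg_2$ with $Y$ bounded and not constant, whatever the singularities of $g$.

\section{Spectrum of the surrogate}\label{sec:gap}

From now on Assumption \ref{ass} holds, and
\[
k:=\binom{m+\ell+1}{m}-1 .
\]
We show that the gradients of $k+1$ orthonormal polynomials cannot all stay close to a field of $m$-dimensional subspaces. We then deduce that the first $k$ eigenfunctions of the surrogate approximate every feature map with a small surrogate value.

The bounds involve one parameter of the law. Let $\chi\in[1,\infty)$ be the ratio of the largest to the smallest value of $\E\|\nabla q\|^2/\Var q$, over non-constant polynomials $q$ of degree at most $\ell(m+1)$.

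\begin{remark}\label{rem:chi}
Suppose that the coordinates of $\X$ are independent and identically distributed. Then $\chi\le\ell(m+1)\chi_1$, where $\chi_1$ is the same ratio for one coordinate. Indeed, let $\Var_i$ be the variance in the $i$-th variable. An expansion in tensorized orthonormal polynomials gives
\[
\Var q\le\sum_i\E\Var_iq\le\ell(m+1)\Var q,
\]
and the univariate bounds compare $\E(\partial_iq)^2$ with $\E\Var_iq$. In particular, $\chi$ is bounded independently of $d$ for the cube and for the standard Gaussian law.
\end{remark}

\subsection{The Jacobian of many polynomials}

We begin with the qualitative statement, which is a dimension count.

\begin{lemma}\label{lem:alg}
Let $F_0,\dots,F_k$ be complex polynomials of degree at most $\ell+1$ whose Jacobian matrix has rank at most $m$ everywhere. Then a nontrivial linear combination of them is constant.
\end{lemma}

\begin{proof}
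Let $j\le m$ be the largest rank, attained at a point $t^0$. We may assume $j\ge1$. Choose $j$ of the polynomials with independent differentials at $t^0$, and call the resulting map $\widetilde F$. By the holomorphic constant rank theorem, every $F_i$ is a function of $\widetilde F$ near $t^0$. Choose an affine subspace $E\ni t^0$ of dimension $j$ on which $\widetilde F$ is a local biholomorphism at $t^0$.

The polynomials of degree at most $\ell+1$ on $E$, modulo constants, form a space of dimension at most $k$. So some nontrivial combination of the $F_i$ is constant on $E$. Near $t^0$ this combination has the form $\phi\circ\widetilde F$, and $\phi$ must be constant near $\widetilde F(t^0)$. The combination is thus constant near $t^0$, hence everywhere.
\end{proof}

\begin{proposition}\label{prop:rank}
Let $p=(p_0,\dots,p_k)$ be real polynomials of degree at most $\ell+1$ with $\E[\nabla p^T\nabla p]=I_{k+1}$. Let $W$ be the sum of the principal minors of order $m+1$ of $\nabla p^T\nabla p$. Then
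\[
\E W\ge C^{-1}\chi^{-C}.
\]
\end{proposition}

\begin{proof}
Replacing $\X$ by $\X/b$ and $p$ by $p(b\,\cdot)/b$ changes neither $\chi$ nor $\nabla p(\X)$. We may therefore assume that
\begin{equation}\label{eq:PM}
\Var q\le\E\|\nabla q\|^2\le\chi\Var q\qquad(\deg q\le\ell(m+1)).
\end{equation}
We write $\nabla^jq$ for the tensor of derivatives of order $j$, and use the Frobenius norm for tensors. The plan is to restrict $p$ to a random complex affine subspace whose dimension does not depend on $d$.

\emph{Step 1: an inequality in fixed dimension.} Take $n_0=(k+1)(\ell+1)$ complex variables $t_{i,j}$, with $0\le i\le k$ and $1\le j\le\ell+1$. Consider the polynomial maps $F:\mathbb C^{n_0}\to\mathbb C^{k+1}$ of degree at most $\ell+1$ with $F(0)=0$. Let $\|F\|$ be the Euclidean norm of the coefficients of $F$. Let $\mathcal M(F)$ list the coefficients of all minors of order $m+1$ of its Jacobian matrix. Let $f_{i,j}\in\mathbb C^{k+1}$ be the coefficient of the monomial $t_{i,1}\cdots t_{i,j}$ in $F$. For $\mathbf j\in\{1,\dots,\ell+1\}^{k+1}$, put
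\[
\Delta_{\mathbf j}(F):=\det(f_{0,j_0},\dots,f_{k,j_k}).
\]

The determinants $\Delta_{\mathbf j}$ and the entries of $\mathcal M$ are homogeneous polynomials in the coefficients of $F$, of degrees $k+1$ and $m+1$ respectively. By Lemma \ref{lem:alg}, $\mathcal M(F)=0$ implies $\Delta_{\mathbf j}(F)=0$. By Hilbert's Nullstellensatz, there is an integer $a\ge2$, depending only on $\ell$ and $m$, such that every $\Delta_{\mathbf j}^a$ lies in the ideal generated by the entries of $\mathcal M$. Taking homogeneous parts, we get
\begin{equation}\label{eq:null}
|\Delta_{\mathbf j}(F)|^a\le C\|F\|^{a(k+1)-m-1}\|\mathcal M(F)\| .
\end{equation}

We apply this to $F(t)=p(\X+\Gamma t)-p(\X)$. Here $\Gamma\in\mathbb C^{d\times n_0}$ has independent standard complex Gaussian entries and is independent of $\X$.

\emph{Step 2: upper bounds.} Let $T$ be a tensor of order $j$, and let $\gamma_1,\dots,\gamma_j$ be columns of $\Gamma$, possibly repeated. Wick's formula pairs each factor with a conjugate factor. It expresses $\E|T[\gamma_1,\dots,\gamma_j]|^2$ as a sum of at most $j!$ inner products of $T$ with permutations of $T$. Hence
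\begin{equation}\label{eq:wick}
\E|T[\gamma_1,\dots,\gamma_j]|^2\le j!\,\|T\|^2 .
\end{equation}
With a real Gaussian matrix, traces of $T$ would appear and the bound would depend on $d$.

By Taylor's formula, \eqref{eq:wick} and \eqref{eq:PM},
\[
\E\|F\|^2\le C\sum_{j=1}^{\ell+1}\E\|\nabla^jp\|^2\le C\chi^\ell .
\]
Since $\|F\|^2$ is a polynomial of degree at most $2\ell+2$ in the log-concave vector $(\X,\operatorname{Re}\Gamma,\operatorname{Im}\Gamma)$, its higher moments are controlled by \eqref{eq:mom}.

For $I\subset\{0,\dots,k\}$ with $m+1$ elements, define a tensor by
\[
\Omega_I(\x)[v_0,\dots,v_m]:=\det\big(\nabla p_i(\x)^Tv_j\big)_{i\in I,\ 0\le j\le m}.
\]
Its entries have degree at most $\ell(m+1)$, and $\sum_I\|\Omega_I\|^2=(m+1)!\,W$ by the Cauchy--Binet formula. The Jacobian minors of $F$ have the form $\Omega_I(\X+\Gamma t)[\gamma_0,\dots,\gamma_m]$. The same three facts therefore give
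\[
\E\|\mathcal M(F)\|^2\le C\sum_I\sum_{j=0}^{\ell(m+1)}\E\|\nabla^j\Omega_I\|^2\le C\chi^{\ell(m+1)}\,\E W .
\]
Taking expectations in \eqref{eq:null} and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:upperD}
\big(\E|\Delta_{\mathbf j}(F)|^2\big)^{a/2}\le\E|\Delta_{\mathbf j}(F)|^a\le C\chi^C(\E W)^{1/2}.
\end{equation}

\emph{Step 3: lower bound.} For $v\in\R^{k+1}$, let $p_v=v^Tp$. Define symmetric matrices by $v^TB_j(\x)v=\|\nabla^jp_v(\x)\|^2$, and let $B=\sum_{j=1}^{\ell+1}B_j$. If $\gamma_{i,j}$ is the column of $\Gamma$ attached to $t_{i,j}$, then
\[
f_{i,j}=\nabla^jp(\X)[\gamma_{i,1},\dots,\gamma_{i,j}].
\]
Given $\X$, these vectors are independent for distinct $i$, and $\E[f_{i,j}f_{i,j}^*\mid\X]=B_j(\X)$. Expanding the determinants gives
\begin{equation}\label{eq:detB}
\sum_{\mathbf j}\E|\Delta_{\mathbf j}(F)|^2=(k+1)!\ \E\det B(\X).
\end{equation}

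Let $\beta_j(v)^2=\E\|\nabla^jp_v\|^2$. For $1\le j\le\ell$, define random matrices $A_j\succeq0$ by
\[
v^TA_jv=\|\nabla^jp_v(\X)-\E\nabla^jp_v\|^2,
\]
and let $\bar A_j=\E A_j$. By \eqref{eq:PM}, $v^T\bar A_jv\le\beta_{j+1}(v)^2$. Almost surely $A_j\preceq\Tr(\bar A_j^+A_j)\,\bar A_j$, where $\bar A_j^+$ is the pseudo-inverse, and the trace has mean at most $k+1$. By Markov's inequality, with probability at least $1/2$ we have $A_j\preceq2\ell(k+1)\bar A_j$ for all $j\le\ell$. On this event, for all $v$,
\[
\beta_j(v)\le\|\E\nabla^jp_v\|+\beta_{j+1}(v)\le\|\nabla^jp_v(\X)\|+C\beta_{j+1}(v).
\]
The tensor $\nabla^{\ell+1}p_v$ is constant, so $\beta_{\ell+1}(v)=\|\nabla^{\ell+1}p_v(\X)\|$. By induction,
\[
\|v\|^2=\beta_1(v)^2\le C\,v^TB(\X)v .
\]
Thus $\E\det B(\X)\ge1/C$. Combining this with \eqref{eq:detB} and \eqref{eq:upperD} proves the proposition.
\end{proof}

\subsection{The spectral gap}

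Let $\mathcal D$ be the span of the dictionary. On $\mathcal D$ and on $\mathcal D^m$ we use the Euclidean norm given by $\|g\|_R^2=\E\|\nabla g\|_F^2$. Given a nonnegative quadratic form on $\mathcal D$, let $\mathcal U$ be spanned by orthonormal eigenfunctions for its $\min\{k,K\}$ smallest eigenvalues. Let $\mathcal P$ be the orthogonal projector onto $\mathcal U$, applied to feature maps componentwise.

\begin{theorem}\label{thm:gap}
Let $w\ge0$ be a function of $\X$ with $\PP[w\ge\rho]\ge\rho$ for some $\rho\in(0,1]$. Let $T$ be a matrix function of $\X$ with $0\preceq T\preceq I$ and $\Tr T\le m$. Assume that
\[
\mathcal L(g):=\E\big[w\Tr\big(\nabla g^T(I-T)\nabla g\big)\big]
\]
is finite on $\mathcal D$. If $K>k$, the $(k+1)$-th smallest eigenvalue of $\mathcal L$ on $\mathcal D$ is at least $C^{-1}(\rho/\chi)^C$. In all cases, every $g\in\mathcal D^m$ satisfies
\[
\|g-\mathcal Pg\|_R^2\le C(\chi/\rho)^C\,\mathcal L(g).
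\]
\end{theorem}

\begin{proof}
If $K\le k$, then $\mathcal Pg=g$. Otherwise, let $\theta$ be the eigenvalue in question, and let $p$ collect the first $k+1$ orthonormal eigenfunctions. By Ky Fan's inequality, $\Tr(T\nabla p\nabla p^T)\le\sum_{j\le m}\sigma_j(\nabla p)^2$. Hence
\[
(k+1)\theta\ge\mathcal L(p)\ge\E\big[w\,\sigma_{m+1}(\nabla p)^2\big].
\]
The polynomial $W$ of Proposition \ref{prop:rank} is the elementary symmetric function of order $m+1$ of the $\sigma_j(\nabla p)^2$. So $W\le C\sigma_{m+1}(\nabla p)^2\|\nabla p\|_F^{2m}$. By \eqref{eq:small} and Markov's inequality, each of the inequalities
\[
W\ge C^{-1}\rho^{2\ell(m+1)}\,\E W,\qquad\|\nabla p\|_F^2\le4(k+1)/\rho
\]
fails with probability at most $\rho/4$. With probability at least $\rho/2$, both hold and $w\ge\rho$. Proposition \ref{prop:rank} now gives $\theta\ge C^{-1}(\rho/\chi)^C$. Expanding each component of $g$ in the eigenbasis gives $\theta\|g-\mathcal Pg\|_R^2\le\mathcal L(g)$.
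\end{proof}

The value of $k$ is optimal. In Example \ref{ex:fail}, the surrogate vanishes on all polynomials in $x_1,\dots,x_m$ of degree at most $\ell+1$, and modulo constants these form a space of dimension $k$.

The next lemma turns a bound on the features into a bound on the loss.

\begin{lemma}\label{lem:pert}
Let $g\in\Gm$, $h\in\mathcal D^m$ and $\tau=\|g-h\|_R^2$. Then
\[
\JX(h)\le2\JX(g)+C\min\Big\{\kappa(g)\tau,\ \big(\tau/\nu(g)\big)^{\frac1{2\ell m}}\Big\},
\]
and the same holds for $\Jm$. Under \eqref{eq:rep}, one also has $\JX(h)\le2\eta+2\Lambda^2\tau$.
\end{lemma}

\begin{proof}
Let $q=\|\nabla g-\nabla h\|_F^2$ and $\sigma_m=\sigma_m(\nabla g)$. For $\|v\|\le1$ and $\sigma_m>0$, write $\Pi_{\nabla g}v=\nabla g\,z$ with $\|z\|\le1/\sigma_m$. Then
\[
\|\Pp_{\nabla h}v\|^2\le2\|\Pp_{\nabla g}v\|^2+2\|\Pp_{\nabla h}\nabla g\,z\|^2
\le2\|\Pp_{\nabla g}v\|^2+2\min\{1,q\sigma_m^{-2}\}.
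\]
We take $v=\nabla u_Y(\X)$ or $v=\ba$. By the Cauchy--Schwarz inequality and \eqref{eq:mom}, $\E[q\sigma_m^{-2}]\le C\kappa(g)\tau$. For the other bound, use \eqref{eq:amgm} and apply Lemma \ref{lem:ratio} with numerator $qq_g$. This polynomial has degree at most $2\ell m$, and its mean is at most $C\tau$ by \eqref{eq:mom}. The last claim follows from $\JX(h)\le\E\|\nabla u_Y-\nabla h\,Z\|^2$.
\end{proof}

Theorem \ref{thm:gap} applies to $\Lm$ with $w=\lambda_1$, $T=\Pi_{V_m}$ and $\rho=\E\lambda_1/2$, because $0\le\lambda_1\le1$. In particular, let $g\in\Gm$ satisfy $\sigma_m(\nabla g)^2\ge\alpha$ almost surely. Then \eqref{eq:split} and Lemma \ref{lem:pert} give
\[
\Jm(\mathcal Pg)\le C\,(\chi/\E\lambda_1)^C\,\alpha^{-1}\Lm(g).
\]
This is a linear bound with $m$ features, taken from the first $k$ eigenfunctions of the matrix pencil of \cite{PN}.

\begin{remark}[Almost every map is regular]\label{rem:generic}
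Suppose that $d\ge m+4$ and that $\mathcal D$ contains the linear functions, up to constants. Let $g=g_0+Z^T\x$, where $g_0\in\mathcal D^m$ and $Z$ is a standard Gaussian $d\times m$ matrix. We have $\sigma_m(\nabla g)^{-2}\le\sum_j\delta_j^{-2}$, where $\delta_j$ is the distance from $\nabla g_j$ to the span of the other columns. Given $\X$ and these columns, $\delta_j^2$ stochastically dominates a chi-squared variable with $d-m+1\ge5$ degrees of freedom. So $\E_Z\kappa(g)^2<\infty$. By Fubini's theorem, $\kappa$ is finite Lebesgue almost everywhere on $\mathcal D^m$. Orthonormalization preserves this finiteness.
\end{remark}

\section{A quadratic surrogate from independent samples}\label{sec:iid}

Theorem \ref{thm:gap} does not require $T$ to be a projector. This allows us to replace $V_m$ by an object that can be fitted with one draw of $Y$ for each draw of $\X$. We define the resulting surrogate, prove its guarantees, and then comment on its use. We assume that
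\[
\lambda:=\E\lambda_m\in(0,1],
\]
which means that $M(\X)$ has rank at least $m$ with positive probability. No control of $\lambda_1/\lambda_m$ is needed.

\subsection{Construction}

Exterior products carry the Euclidean norm with $\|v_1\wedge\dots\wedge v_j\|^2=\det(v_a^Tv_b)_{a,b}$. Let $\omega_g=\nabla g_1\wedge\dots\wedge\nabla g_m$. Then $\E\|\omega_g\|^2=\nu(g)$ and
\begin{equation}\label{eq:wedge}
\|v\wedge\omega_g\|^2=\|\omega_g\|^2\,\|\Pp_{\nabla g}v\|^2 .
\end{equation}
Let $\mathcal W$ be the linear span of the fields $\omega_g$ for $g\in\Gm$. Its dimension $N$ is at most $\binom Km$, and we assume $N\ge1$.

Let $(\X_i,Y_i)_{i\le n}$ be independent copies of $(\X,Y)$. Let $\hat\omega$ be a minimizer in
\begin{equation}\label{eq:stage1}
\hat q:=\min\Big\{\frac1n\sum_{i=1}^n\|\nabla u_{Y_i}(\X_i)\wedge\omega(\X_i)\|^2:\ \omega\in\mathcal W,\ \E\|\omega(\X)\|^2=1\Big\}.
\end{equation}
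This is a generalized eigenvalue problem of size $N$. In general $\hat\omega$ is not of the form $\omega_g$. We define
\[
\Lh(g):=\sum_{j=1}^m\E_{\X}\|\nabla g_j(\X)\wedge\hat\omega(\X)\|^2 .
\]
This function is quadratic in $g$. Once $\hat\omega$ is known, its $K\times K$ matrix involves only moments of $\X$, as $R$ does.

\subsection{Converse inequality and near-optimality}

\begin{theorem}\label{thm:iid}
Under Assumption \ref{ass}, let $\delta\in(0,1)$ and $n\ge c\lambda^{-2}(N+\log(2/\delta))$. Put
\[
\gamma:=C\,(\chi/\lambda)^C\,\delta^{-1}\log^{2\ell m}(4n/\delta),
\]
and let $\mathcal P$ be the projector associated with $\Lh$. With probability at least $1-\delta$, every $g\in\Gm$ satisfies
\begin{gather}
C^{-1}\chi^{-C}\|g-\mathcal Pg\|_R^2\le\Lh(g)\le\gamma\,\JX(g),\label{eq:two}\\
\JX(\mathcal Pg)\le\gamma\min\Big\{\kappa(g)\JX(g),\ \big(\JX(g)/\nu(g)\big)^{\frac1{2\ell m}}\Big\}.\label{eq:opt}
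\end{gather}
On the same event, $\JX(\mathcal Pg)\le\gamma(1+\Lambda^2)\eta$ whenever $g$ represents $u$ with constants $(\Lambda,\eta)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the left inequality of \eqref{eq:two}.} For an $m$-vector $\omega$, the interior product satisfies
\[
\|v\wedge\omega\|^2=\|v\|^2\|\omega\|^2-\|\iota_v\omega\|^2,\qquad\sum_{i=1}^d\|\iota_{e_i}\omega\|^2=m\|\omega\|^2 .
\]
Thus $\|v\wedge\hat\omega\|^2=w\,v^T(I-T)v$, where $w=\|\hat\omega\|^2$, $0\preceq T\preceq I$ and $\Tr T\le m$. By \eqref{eq:small}, $\PP[w\ge1/C]\ge1/2$. Theorem \ref{thm:gap} therefore applies with $\rho=1/C$, for every sample.

\emph{Step 2: $\hat q$ is small.} Fix $g\in\Gm$ with $\nu(g)>0$, and let $\omega=\nu(g)^{-1/2}\omega_g$. By \eqref{eq:wedge},
\[
\hat q\le\max_i\|\omega(\X_i)\|^2\cdot\frac1n\sum_{i=1}^n\|\Pp_{\nabla g(\X_i)}\nabla u_{Y_i}(\X_i)\|^2 .
\]
Apply \eqref{eq:mom} with $t=\log(4n/\delta)$, then Markov's inequality and a union bound. The first factor exceeds $C\log^{2\ell m}(4n/\delta)$ with probability at most $\delta/4$. The second exceeds $4\JX(g)/\delta$ with probability at most $\delta/4$.

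Now let $g$ run through a sequence along which $\JX(g)$ decreases to its infimum over such maps. The resulting bounds on $\hat q$ define decreasing events. So, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:qhat}
\hat q\le C\delta^{-1}\log^{2\ell m}(4n/\delta)\,\inf\{\JX(g):\ g\in\Gm,\ \nu(g)>0\}.
\end{equation}

\emph{Step 3: from the sample to the law.} Consider the sets $\{(\x,v):\|v\wedge\omega(\x)\|^2>t\}$, indexed by $(\omega,t)\in\mathcal W\times\R$. Membership of a given point is decided by the sign of a quadratic polynomial in $N+1$ parameters. By Warren's bound on sign patterns, such a class has VC dimension at most $c(N+1)$ \cite{GJ}.

For a class of VC dimension $D$, empirical and true probabilities differ uniformly by at most $c((D+\log(2/\delta))/n)^{1/2}$, with probability at least $1-\delta/2$. This follows from \cite[Theorem 8.3.23]{Ve} and the bounded differences inequality. By our choice of $n$, the difference is at most $\lambda/4$. We fix a sample for which this bound and \eqref{eq:qhat} both hold. All probabilities below refer to $(\X,Y)$.

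Let $t=4\hat q/\lambda$. At most a fraction $\lambda/4$ of the terms in \eqref{eq:stage1} exceed $t$ at $\omega=\hat\omega$. Hence $\PP[\|\nabla u_Y\wedge\hat\omega\|^2>t]\le\lambda/2$. Define
\[
M':=\E_Y\big[\nabla u_Y\nabla u_Y^T\,\mathbf 1_{\|\nabla u_Y\wedge\hat\omega\|^2\le t}\big]\preceq M .
\]
Then $\E\Tr(M-M')\le\lambda/2$. By Weyl's inequality, the $m$-th eigenvalue of $M'$ has mean at least $\lambda/2$. It is at most $1$, so it is at least $\lambda/4$ on a set $A$ with $\PP[\X\in A]\ge\lambda/4$.

On $A$, let $V$ be a dominant $m$-dimensional eigenspace of $M'$. Then $\Pi_V\preceq(4/\lambda)M'$. The trace of $M'$ against the matrix of the form $v\mapsto\|v\wedge\hat\omega\|^2$ is at most $t$. Therefore
\begin{equation}\label{eq:onV}
\|v\wedge\hat\omega\|^2\le(4t/\lambda)\|v\|^2\qquad(v\in V).
\end{equation}

\emph{Step 4: the right inequality of \eqref{eq:two}.} Let $g\in\Gm$ with $\nu(g)>0$, so that $\nabla g$ has rank $m$ almost surely. Let $j_g=\Tr(\Pp_{\nabla g}M)$, whose mean is $\JX(g)$. On $A$, identity \eqref{eq:sym} gives
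\[
\|\Pp_V\Pi_{\nabla g}\|_F^2=\Tr(\Pp_{\nabla g}\Pi_V)\le4j_g/\lambda .
\]
Split each $\nabla g_i$ along $V$ and $V^\perp$, and use \eqref{eq:onV}. Almost surely on $A$,
\[
Q:=\sum_{i=1}^m\|\nabla g_i\wedge\hat\omega\|^2\le\frac8\lambda\|\nabla g\|_F^2\big(t+\|\hat\omega\|^2j_g\big).
\]
Each of $\|\nabla g\|_F^2$, $\|\hat\omega\|^2$ and $j_g$ exceeds $16/\lambda$ times its mean with probability at most $\lambda/16$. Hence $Q\le C\lambda^{-4}(\hat q+\JX(g))$ with probability at least $\lambda/16$.

The function $Q$ is a nonnegative polynomial of degree at most $2\ell(m+1)$. Inequality \eqref{eq:small} therefore turns this bound on part of the space into a bound on the mean:
\[
\Lh(g)=\E Q\le C\lambda^{-4-2\ell(m+1)}\big(\hat q+\JX(g)\big).
\]
With \eqref{eq:qhat}, this is the desired inequality.

If $\nu(g)=0$, then $\nabla g$ has rank less than $m$, so $\JX(g)\ge\lambda$. By \eqref{eq:mom}, $\Lh(g)\le\E[\|\hat\omega\|^2\|\nabla g\|_F^2]\le C$, and the inequality holds again.

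\emph{Step 5: conclusion.} After enlarging the constants in $\gamma$, \eqref{eq:two} gives $\|g-\mathcal Pg\|_R^2\le\gamma\JX(g)$. Apply Lemma \ref{lem:pert} with $h=\mathcal Pg$. The term $2\JX(g)$ is absorbed in \eqref{eq:opt}, because $\JX(g)\le1$, $\kappa(g)\ge1$ by Jensen's inequality, and $\nu(g)\le C$ by \eqref{eq:mom}. The last claim follows from the same lemma and $\JX(g)\le\eta$.
\end{proof}

These bounds contain no additive sampling error. They depend on $d$ and $K$ only through $\chi$, $\lambda$ and $\log n$. Some assumption like $\lambda>0$ is necessary for \eqref{eq:two}: if $u_y=x_1$ and $m=2$, then every map $(x_1,p)$ has zero loss.

\begin{remark}[Selecting the features]
The map formed by a basis of $\mathcal U$ has a loss at most $\JX(\mathcal Pg)$ for every $g$. So at most $k$ features achieve the above bounds without further optimization.

For $m$ features, it remains to search the ball of radius $\sqrt m$ in $\mathcal U^m$. This ball has a $\sqrt\varepsilon$-net with at most $(1+2\sqrt{m/\varepsilon})^{mk}$ points, whatever $d$ and $K$. The net point $h$ closest to $\mathcal Pg$ satisfies $\|g-h\|_R^2\le\|g-\mathcal Pg\|_R^2+\varepsilon$. By Lemma \ref{lem:pert}, it obeys the same bounds with $\JX(g)+\varepsilon$ and $\eta+\varepsilon$ in place of $\JX(g)$ and $\eta$. Comparing the candidates by Monte Carlo adds the usual sampling error at this last stage.
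\end{remark}

\begin{remark}[Multiple groups]
Let $(\X_\alpha)_{\alpha\in S}$ be independent groups of variables, each with its own feature map $g^\alpha$. The matrix $\nabla g$ is then block diagonal. As shown in \cite[Section 4]{PN}, the loss is the sum of the collective losses of the $g^\alpha$, with $Y$ made of the other groups.

If each group satisfies the assumptions of Theorem \ref{thm:iid}, a union bound shows that one independent sample of $\X$ serves all groups, with $\delta/|S|$ in place of $\delta$. The required size is a maximum over the groups. The size of the tensorized sample in \cite{PN} is a product over the groups.
\end{remark}

\section{Conclusion and perspectives}\label{sec:end}

\subsection{Conclusion}

As an inequality for every feature map, the bound of \cite{PN} holds for all log-concave laws with a dimension-free constant, and its exponent is optimal. For suitably selected features, the exponent becomes one as soon as a single competing map is regular. A convex relaxation achieves this with $m+2$ features for every law and dictionary. For polynomials of log-concave inputs, the spectral gap achieves it with $m$ features. When $\E\lambda_m>0$, this can be done from independent samples, with a surrogate that satisfies a converse inequality.

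\subsection{Perspectives}

Three limits remain. Firstly, if neither the competing map nor its profile is regular, our exponents still decay like $1/(\ell m)$. We do not know the best exponent that an efficient method can reach in that case. Secondly, the constants of Sections \ref{sec:gap} and \ref{sec:iid} come from the Nullstellensatz and are not explicit, although the eigenvalue they bound is computed by the method. Thirdly, problem \eqref{eq:stage1} can have size $\binom Km$, while the smaller problems of Section \ref{sec:convex} still require $V_m$. A method with both advantages, and a numerical study, would be useful.

\end{document}
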